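# Limits of quantum algorithms for optimal control: mass–spring chains with missing dampers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang et al. estimate the optimal cost and control of a finite-horizon linear–quadratic regulator with polylogarithmically many quantum queries, provided that certain stability constants are bounded. They verify this for a chain of $N$ masses, each with a damper. We determine how far this example extends when dampers are missing.

Let the masses be i.i.d. with a bounded density supported on a compact interval of positive values, and let each damper be missing independently with probability $p\in(0,1)$. We identify an exponent $\theta(p)>0$ in terms of moments of random transfer matrices. With high probability, at horizons $T\ge N^\theta$, the linear system of Huang et al. has condition number $N^{2\theta+o(1)}$, and every quantum algorithm needs $N^{\theta-o(1)}/\varepsilon$ state-preparation queries to estimate the cost to additive error $\varepsilon\le1$. With access to matrix entries and $\varepsilon\ge1/N$, we match this bound and show that the control still takes only $\operatorname{polylog}(N)/\varepsilon$ queries.

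We also characterize the deterministic damper layouts that allow polylogarithmic cost estimation for all masses in a range of ratio at least two. Finally, we find the sharp conditioning for equally spaced dampers on equal masses, and for the best chain with a given number of dampers.

## 1 Introduction

Linear–quadratic regulation (LQR) minimizes a quadratic cost subject to linear dynamics. Huang, Álvarez Yuste, Guseynov, Liu and González-Conde [1] solve the finite-horizon problem on a quantum computer by inverting a multiple-shooting matrix. Their bounds are uniform in the horizon, but the state dimension can enter through stability constants. They bound these constants for a mass–spring chain with two endpoint controls and arbitrary bounded masses. The proof uses a damper on every mass.

Known limitations of quantum LQR algorithms concern specially constructed inputs. Wang et al. [2] prove query lower bounds for block-encoding Riccati solutions on two-instance families. They, and Serry and Liu [3], also prove BQP-completeness results. These results do not say whether the physical example in [1] is robust.

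Slow relaxation of oscillator chains has a separate literature. With friction at the ends, Becker and Menegaki [4] find a spectral gap of order $N^{-3}$ for homogeneous chains and an exponentially small gap for disordered ones; see also Klopp [5]. De Roeck, Huveneers and Olla [6] derive subdiffusion from rare harmonic stretches in disordered chains with sparse interactions. Our random lower bound uses this rare-region mechanism. Uniform meshes obstruct boundary observability of discrete waves [7], and graded meshes restore it [8]. The qualitative role of two adjacent sites on a path is familiar from zero forcing [9].

We show that one quantity, the trapping time of the chain, governs both the conditioning in [1] and the query complexity of cost estimation. This reduction adapts the resolvent method of Burq and Zworski [10] and Miller [11]. Our main work is to evaluate the trapping time. To our knowledge, the exact random exponent, the classification of layouts, and the resulting quantum bounds are new.

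Section 2 gives an overview, Section 3 fixes the model, and Section 4 states the theorems. Section 5 contains the common tools and the algorithms, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Overview of results and key ideas

**Informal complexity bounds.** The trapping time $\tau$ measures how long a vibration can avoid both the dampers and the controls. At long horizons, the condition number is of order $\tau^2$. Cost estimation takes between $\Omega(\tau/\varepsilon)$ and $\widetilde O(\tau^4/\varepsilon)$ queries once $\tau$ exceeds a constant. The precise hypotheses for the following table are in Section 4.

| Dampers | Masses | $\tau$ |
|---|---|---|
| Adjacent pairs at bounded spacing | Any | $\Theta(1)$ |
| Each missing with probability $p$ | Equal | $O(\log^4N)$ |
| Each missing with probability $p$ | Random | $N^{\theta(p)+o(1)}$ |
| At most $k$, best placement | Best choice | $\Theta(N/(k+1))$ |
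| None | Equal | $\Theta(N^2)$ |
| Every $s$th mass, $2\le s\le (N+1)/3$ | Equal | $\Theta(sN^2)$ |
| Every third mass | Worst choice | $e^{\Theta(N)}$ |

Random masses alone, or random damper failures alone, preserve polylogarithmic complexity. Together they destroy it, however small the failure rate and the mass spread are.

**Barriers and traps.** A long-lived vibration must almost vanish at every damper. It obeys a second-order recurrence, so two adjacent dampers stop it, while an isolated damper can sit at a node.

In a random chain, the deepest traps are undamped stretches in which a solution grows from both ends toward the middle. Growth by a factor $g$ on one side has probability about $g^{-1/\theta}$, and a two-sided trap has lifetime $g^2$. The deepest of $N$ traps therefore lasts $N^\theta$. For the matching upper bound, we show that only boundedly many dampers within a trap can sit at nodes.

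## 3 Problem formulation and assumptions

Fix positive parameters $k_0,k_1,\delta,\mu,\gamma$ and $m_-\le m_+$. A *chain* consists of $N\ge3$ masses $m_i\in[m_-,m_+]$ and a set $S\subseteq\{1,\dots,N\}$ of damped sites. Put

$$
\mathcal M=\operatorname{diag}(m_i),\quad \mathcal D=\delta\operatorname{diag}(1_S),\quad \mathcal K=k_0I+k_1\operatorname{tridiag}(-1,2,-1),\quad \mathcal F=[e_1,e_N],
$$

$$
A=\begin{bmatrix}-\mathcal D\mathcal M^{-1}&-\mathcal K\\ \mathcal M^{-1}&0\end{bmatrix},\qquad B=\begin{bmatrix}\mathcal F\\0\end{bmatrix},\qquad Q=\operatorname{diag}(\mathcal M^{-1},\mathcal K).
$$

For $T\ge1$ and $\|x^0\|=1$, we minimize

$$
J[u]=\frac12\int_0^T\big(x^\top Qx+\mu\|u\|^2\big)\,dt+\frac\gamma2\,x(T)^\top Qx(T),\qquad \dot x=Ax+Bu,\quad x(0)=x^0.
$$

The minimum is $J^*=\frac12(x^0)^\top Px^0$, where $P$ is the Riccati solution at time zero. Benchmark 1 of [1] is the case $S=\{1,\dots,N\}$.

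Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, may depend on the fixed parameters. They do not depend on $N$, $T$, $S$ or the individual masses.

**Input models.** *Cost estimation* asks for $J^*$, and *control estimation* asks for $u^*(t_j)$ at a given grid node. Both require additive error $\varepsilon$ with probability at least $2/3$. A unitary $U_{x^0}$ prepares $x^0$.

In the *block-encoding model*, the matrices are supplied as in [1, Assumption 1]. In the *entry model*, a query returns $m_i$ to any requested precision and tells whether $i\in S$. This is the sparse access from which those block-encodings are built. Controlled and inverse queries are allowed.

**Boundary-value formulation.** The state and costate $y=(x,\lambda)$ satisfy

$$
\dot y=Hy,\qquad H=\begin{bmatrix}A&-\mu^{-1}BB^\top\\-Q&-A^\top\end{bmatrix},\qquad \lambda(T)=\gamma Qx(T),
$$

and $\lambda(0)=Px^0$. Following [1], take $t_j=jh$ with $h=T/\lceil8\pi TH_*\rceil$, where $H_*$ is a constant bound on $\|H\|$. Thus $h\asymp1$. The shooting matrix $L_{\rm ex}$ maps nodal values $(y_j)$ to the boundary data $\big(x(0),\lambda(T)-\gamma Qx(T)\big)$ and the differences $y_j-e^{hH}y_{j-1}$. It has $\|L_{\rm ex}\|\asymp1$.

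**Trapping time.** Define

$$
Z(\nu)=\mathcal K-\nu^2\mathcal M+\mathrm i\nu\mathcal D,\qquad
\tau=\max_{\nu\in\mathbb R,\ 0\ne\psi\in\mathbb C^N}\frac{\|\psi\|}{\|Z(\nu)\psi\|+|\psi_1|+|\psi_N|}.
\tag{1}
$$

The denominator never vanishes, because $Z\psi=0$ and $\psi_1=0$ force $\psi=0$. The ratio tends to zero as $|\nu|\to\infty$, so the maximum exists. Taking $\nu=0$ gives $\tau\gtrsim1$.

## 4 Main results

**Theorem 1 (Conditioning and query complexity).** *For every chain, with $\tau_T=\min\{T,\tau\}$,*

$$
\kappa(L_{\rm ex})\asymp\tau_T^2,\qquad \|P\|\asymp\tau_T.
$$

*If $\tau_T\ge C$ and $0<\varepsilon\le1$, cost estimation requires $\Omega(\tau_T/\varepsilon)$ calls to $U_{x^0}$, even when the chain is known. Error $1$ still requires $\Omega(\sqrt{\tau_T})$ calls under the promise $J^*\le C$. Conversely, given a bound $\bar\tau\ge\tau_T$, both tasks take $\widetilde O(\bar\tau^4/\varepsilon)$ queries in the block-encoding model.*

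**Deterministic layouts.** Call an edge $(i,i+1)$ a *barrier* if both its sites are damped, and *free* if neither is. Cutting all barriers divides the chain into intervals, called *cells*. Let $e(I)$ count the free edges in a cell $I$.

**Theorem 2 (All layouts).** *Every chain satisfies*

$$
\tau\lesssim\max_I|I|^2C^{e(I)}.
$$

*If $m_+\ge2m_-$, then for every $S$ there are masses for which*

$$
\tau\gtrsim\max_I\Big(|I|^{1/2}+\big(1+\tfrac{k_0}{2k_1}\big)^{e(I)/2}\Big).
$$

*If $S$ consists of the multiples of three, then $m_+>m_-$ suffices for some masses to give $\tau\gtrsim e^{cN}$.*

Combining these theorems, with $T=\max\{1,\tau\}$ for the lower bounds, gives the full extent of [1, Corollary 1].

**Corollary 1.** *Let $m_+\ge2m_-$, and fix a layout $S_N$ for each $N$.*

1. *The condition number is bounded uniformly in $N$, $T$ and the masses if and only if the cells have bounded length.*
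2. *Cost estimation to error $1$ takes $\operatorname{polylog}(N,2+T)$ queries for all masses, in the block-encoding model, if and only if every cell has $|I|\le\operatorname{polylog}N$ and $e(I)=O(\log\log N)$.*

**Theorem 3 (Sharp orders).**

*(a) Suppose the masses are equal. If $S=\varnothing$, then $\tau\asymp N^2$. If $S$ consists of the multiples of $s\ge2$ and $N+1=n_0s$ with an integer $n_0\ge3$, then $\tau\asymp sN^2$. For every $S$, $\tau\lesssim\max_I|I|^4$.*

*(b) Suppose $m_+>m_-$ and $0\le k\le N$. The minimum of $\tau$ over chains with $|S|\le k$ is of order $N/(k+1)$.*

For example, adding two dampers at the trisection points of an undamped uniform chain raises its long-horizon condition number from $\Theta(N^4)$ to $\Theta(N^6)$.

**Random failures.** In the *random chain*, the masses are i.i.d. with a bounded density whose support is $[m_-,m_+]$. Independently, each site is undamped with probability $p\in(0,1)$. Set

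$$
a_E(m)=\frac{k_0+2k_1-Em}{k_1},\qquad X_E(m)=\begin{bmatrix}a_E(m)&-1\\1&0\end{bmatrix},\qquad \Sigma=\Big[\frac{k_0}{m_+},\frac{k_0+4k_1}{m_-}\Big],
$$

$$
\Lambda(q)=\lim_{\ell\to\infty}\frac1\ell\log\max_{E\in\Sigma}\mathbb E\,\|X_E(m_\ell)\cdots X_E(m_1)\|^q,\qquad q\ge0.
$$

By subadditivity, the limit exists and equals the infimum over $\ell$. It is convex in $q$ and at most $Cq$. Furstenberg's theorem [12] gives $\lim\ell^{-1}\mathbb E\log\|X_E(m_\ell)\cdots X_E(m_1)\|>0$ for each $E>0$, so Jensen's inequality gives $\Lambda(q)\ge cq$. There is therefore a unique $\theta=\theta(p)>0$ with

$$
\Lambda(1/\theta)=\log(1/p).
$$

It is of order $1/\log(1/p)$ and takes every positive value as $p$ varies. From now on, constants for the random chain may also depend on $p$, the density and $\zeta$.

**Theorem 4 (Exact exponent).** *Fix $\zeta>0$. With probability tending to one as $N\to\infty$, the random chain has the following properties.*

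*(a) $N^{\theta-\zeta}\le\tau\le N^{\theta+\zeta}$.*

*(b) For $T\ge N^\theta$ and $0<\varepsilon\le1$, cost estimation requires at least $N^{\theta-\zeta}/\varepsilon$ queries in either model.*

*(c) In the entry model, for $T\ge1$ and $1/N\le\varepsilon\le1$, cost estimation takes at most $N^{\theta+\zeta}/\varepsilon$ queries, and control estimation takes $\operatorname{polylog}(N)/\varepsilon$ queries. These algorithms need no prior knowledge of the realization.*

Part (b) follows from Theorem 1 and part (a) with $\zeta/2$. We prove (a) in Appendix D and (c) below.

## 5 Algorithms and common tools

### 5.1 Reduction to a recurrence

Let $\Sigma'=[k_0/(2m_+),\,2(k_0+4k_1)/m_-]$. We write $E=\nu^2$, $a_i=a_E(m_i)$ and $\psi_0=\psi_{N+1}=0$. For every $\psi$,

$$
\psi_{i+1}+\psi_{i-1}=a_i\psi_i+r_i,\qquad k_1r=\mathrm i\nu\mathcal D\psi-Z\psi.
\tag{2}
$$

**Lemma 1.** *Let $(\nu,\psi)$ attain (1) with $\|\psi\|=1$, and put $\eta=1/\tau$. If $\tau\ge C$, then $E\in\Sigma'$ and*

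$$
\|\varrho\|^2\lesssim\eta,\qquad\text{where }\varrho_i=|r_i|+|\psi_i|\,1_{i\in S\cup\{1,N\}}.
$$

*Proof.* For $E\notin\Sigma'$, the Hermitian part $\mathcal K-E\mathcal M$ of $Z$ is definite with eigenvalues bounded away from zero, which gives $\tau\lesssim1$. For $E\in\Sigma'$, we have $|\nu|\asymp1$ and

$$
|\nu|\delta\|\psi_S\|^2=|\operatorname{Im}\langle\psi,Z\psi\rangle|\le\eta.
$$

Now use (2). ∎

In upper bounds on $\tau$ we may assume $\tau\ge C$, and we use this notation throughout. For a cell $I$, let $I^+$ be $I$ extended by one site on each side, with $\varrho_0=\varrho_{N+1}=0$.

### 5.2 Locality

The next estimate is a Combes–Thomas argument [13] whose weight changes only across barriers.

**Lemma 2.** *Suppose that $\ell\le N$ and every $\ell$ consecutive sites contain a barrier. Then $Z(\nu)$ is invertible for all real $\nu$, and*

$$
|(Z(\nu)^{-1})_{ij}|\le C^\ell e^{-c|i-j|/\ell}.
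$$

*Proof.* Let $\phi_i$ increase by a small constant $\xi$ across each barrier and be constant across other edges. Put $Z_\phi=e^\phi Ze^{-\phi}$. The difference $Z_\phi-Z$ has norm $O(\xi)$ and is supported on $S\times S$.

If $E\notin\Sigma'$, definiteness gives $\|Z_\phi^{-1}\|\lesssim1$. Otherwise, let $Z_\phi\psi=f$. For small $\xi$, imaginary parts give $\|\psi_S\|^2\lesssim\|f\|\|\psi\|$, and (2) holds with $\|r\|\lesssim\|f\|+\|\psi_S\|$. Running (2) outward from the nearest barrier gives $\|\psi\|\le C^\ell(\|r\|+\|\psi_S\|)$. Hence $\|Z_\phi^{-1}\|\le C^\ell$. Undo the conjugation and use $Z=Z^\top$. ∎

Call a chain *regular* if Lemma 2 applies with $\ell=\lceil C_0\log N\rceil$. Disjoint edges are barriers independently with probability $(1-p)^2$. Thus, for large $C_0$, the random chain is regular with high probability. Its cells then have length $O(\log N)$.

Put $w=\lceil\log^3N\rceil$. The *local model at* a set of sites $Y$ keeps the dampers and masses within distance $5w$ of $Y\cup\{1,N\}$, with the masses rounded to $w$ bits. Every other site receives a damper and mass $m_-$. Local models of regular chains are regular. Call a quantity *negligible* if it is $N^{-\omega(1)}$, uniformly in $T$.

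Locality of LQR solutions under uniform stability assumptions is known [14]. The following version tolerates polynomially slow decay in time.

**Lemma 3.** *For a regular chain, the following hold up to negligible errors.*

1. *An entry of $P$ at sites $i,j$ vanishes unless $|i-j|\le3w$ or both sites are within $3w$ of $\{1,N\}$.*
2. *That entry equals the corresponding entry for the local model at $\{i,j\}$.*
3. *For each $t$, the map $x^0\mapsto u^*(t)$ equals that of the local model at $\varnothing$.*

*Proof.* Direct multiplication gives

$$
(A^\top-\mathrm i\nu)\begin{bmatrix}\psi\\(\mathcal D+\mathrm i\nu\mathcal M)\psi+\chi\end{bmatrix}=\begin{bmatrix}\mathcal M^{-1}\chi\\-Z(\nu)\psi-\mathrm i\nu\chi\end{bmatrix}.
\tag{3}
$$

By Lemma 2, for bounded $\nu$ the entries of $(\mathrm i\nu-A)^{-1}$ are at most $N^Ce^{-c|i-j|/\log N}$. Since $QA+A^\top Q\preceq0$, the spectrum of $A$ lies in the open left half-plane.

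Integrate $e^{zt}(z-A)^{-1}$ around the left half-disc of radius $2\|A\|$, using the Neumann series on the arc. This gives the same entrywise bound for $e^{At}$, for all $t\ge0$. Shifting the vertical side left by an inverse polynomial gives $\|e^{At}\|\le N^Ce^{-t/N^C}$.

Take the geometric mean of these bounds. For a coordinate vector $e$ at site $i$, the part of $e^{At}e$ beyond distance $w$ is at most a negligible multiple of $e^{-t/N^C}$. If a local model $A'$ retains the sites within $2w$ of $i$, the same type of bound holds for

$$
e^{A't}e-e^{At}e=\int_0^te^{A'(t-t')}(A'-A)e^{At'}e\,dt'.
$$

Write $2J[u]=\|\mathcal Ox^0+\mathcal Gu\|^2+\mu\|u\|^2$, where $\mathcal O$ and $\mathcal G$ are the free and forced responses, with the norm given by the running and terminal state costs. Then

$$
u^*=-(\mu+\mathcal G^*\mathcal G)^{-1}\mathcal G^*\mathcal Ox^0,\qquad
P=\mathcal O^*\mathcal O-\mathcal O^*\mathcal G(\mu+\mathcal G^*\mathcal G)^{-1}\mathcal G^*\mathcal O.
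$$

The kernels of $\mathcal O^*\mathcal O$, $\mathcal G^*\mathcal O$ and $\mathcal G^*\mathcal G$ consist of values and time integrals of $(e^{At}e)^\top Qe^{At'}e'$. For each factor $\mathcal G$, the coordinate vector is at an endpoint. By the time decay, these operators have norms at most $N^C$ uniformly in $T$, and the last two also map into $L^\infty$ with such bounds.

In the same norms, contributions from sites more than $3w$ apart are negligible. So is the change on passing to a local model that retains the $2w$-neighborhoods of both sites. Since $\|(\mu+\mathcal G^*\mathcal G)^{-1}\|\le1/\mu$, this proves 1 and 2, and also 3 in $L^2$. The identity $\mu u^*=-\mathcal G^*\mathcal Ox^0-\mathcal G^*\mathcal Gu^*$ gives 3 pointwise. ∎

### 5.3 Output estimation: proof of Theorem 4(c)

**Optimal cost.** Let $\widetilde P$ have the support in Lemma 3(1) and the entries in Lemma 3(2). Then $\|\widetilde P-P\|$ is negligible. Each row and column has $O(w)$ entries at known positions, and each entry can be computed coherently with $O(w)$ queries. By Theorems 1 and 4(a), the entries are at most $N^{\theta+\zeta/2}$ in modulus with high probability.

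The sparse-access construction [15; 1, Lemma 1] block-encodes $\widetilde P$ with normalization $\alpha=O(wN^{\theta+\zeta/2})$, using two entry computations. A Hadamard test with amplitude estimation [1, Lemma 5] estimates $(x^0)^\top\widetilde Px^0$ to error $\varepsilon$ with $O(\alpha/\varepsilon)$ uses of this encoding and of $U_{x^0}$. The total is $O(w^2N^{\theta+\zeta/2}/\varepsilon)$.

**Optimal control.** Read the local model at $\varnothing$ with $O(w)$ queries. Only $O(w)$ of its sites are random, so its cells have length $O(\log w)$ with high probability. By Theorems 1 and 2, its map $x^0\mapsto u^*(t_j)$ has norm $w^{O(1)}$. This is now a known matrix with two rows. Estimating their inner products with $x^0$ takes $w^{O(1)}/\varepsilon$ queries, and Lemma 3(3) completes the proof. ∎

## 6 Conclusion

The uniform bounds of [1] survive the removal of any fixed fraction of the dampers, provided that the remaining ones include adjacent pairs at bounded spacing. With random masses, polylogarithmic cost estimation does not survive independent failures at any positive rate. This limitation applies to every quantum algorithm in the input model of [1].

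Our matching algorithm uses entry access, and we count only its queries. With block-encodings alone, the long-horizon cost exponent of the random chain lies between $\theta$ and $4\theta$, and we have not determined it. We also leave open the classification of layouts when $m_+<2m_-$.

## Appendix A. Proof of Theorem 1

Define

$$
\sigma=\min_{\nu\in\mathbb R,\ \|v\|=1}\big(\|(A^\top-\mathrm i\nu)v\|^2+\|B^\top v\|^2\big)^{1/2}.
$$

For bounded $\nu$, identity (3) reduces $A^\top-\mathrm i\nu$ to $\operatorname{diag}(Z,I)$ by operations that are bounded and have bounded inverses. Also $B^\top v=(\psi_1,\psi_N)$. For large $|\nu|$, both matrices are bounded below. Hence $\sigma\asymp1/\tau$. Together with $QA+A^\top Q\preceq0$ and $Q\succ0$, this shows that every chain is stabilizable and detectable.

In A.1 and A.2, we use the variables $Q^{1/2}x$, $Q^{-1/2}\lambda$ and $\sqrt\mu\,u$. This changes the relevant norms by bounded factors and lets us assume $Q=I$, $\mu=1$ and $A+A^\top\preceq0$. Function norms are $L^2$ norms.

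### A.1 Upper bounds

For $\lambda\in H^1(0,\infty)$ vanishing after $T+1$, put $g=\dot\lambda+A^\top\lambda$ and $\mathcal R(\lambda)=\|g\|^2+\|B^\top\lambda\|^2$. We claim that

$$
\|\lambda\|^2\lesssim\tau_T^2\,\mathcal R(\lambda),\qquad \|\lambda(0)\|^2\lesssim\tau_T\,\mathcal R(\lambda).
\tag{4}
$$

Dissipativity gives $\frac d{dt}\|\lambda(t)\|^2\ge2\lambda^\top g$. Consequently,

$$
\|\lambda(0)\|^2\le2\|\lambda\|\|g\|,\qquad \|\lambda(t)\|\le\|\lambda(t')\|+\int_t^{t'}\|g(t'')\|\,dt''\quad(t\le t').
$$

In particular, $\|\lambda\|\le(T+1)\|g\|$. Next, let $b=2/\sigma$ and $\chi(t)=\min\{t/b,1\}$. Plancherel's theorem for the zero extension of $\chi\lambda$, and the last display with $t'=t+b$, give

$$
\sigma\|\chi\lambda\|\le\mathcal R^{1/2}+b^{-1}\|\lambda\|_{L^2(0,b)},\qquad
\|\lambda\|_{L^2(0,b)}\le\|\chi\lambda\|+b\mathcal R^{1/2}.
$$

Thus $\|\lambda\|\lesssim\sigma^{-1}\mathcal R^{1/2}$, and (4) follows.

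Suppose now that $L_{\rm ex}(y_j)=f$. On $[t_{j-1},t_j]$, set

$$
y(t)=e^{(t-t_{j-1})H}y_{j-1}+\frac{t-t_{j-1}}hf_j.
$$

This function interpolates the nodal values and satisfies $\|\dot y-Hy\|\lesssim\|f\|$. Put

$$
\mathcal E=\|x\|^2+\|B^\top\lambda\|^2+\gamma\|x(T)\|^2,\qquad Y=\|y\|+\|\lambda(0)\|+\|x(T)\|.
$$

Integrating $\frac d{dt}(x^\top\lambda)$ gives $\mathcal E\lesssim\|f\|Y$. Extend $\lambda$ linearly to zero on $[T,T+1]$. Then $\mathcal R(\lambda)\lesssim\mathcal E+\|f\|^2$, so (4) yields

$$
Y^2\lesssim\tau_T^2\big(\|f\|Y+\|f\|^2\big).
$$

Hence $Y\lesssim\tau_T^2\|f\|$. Since $h\asymp1$, we have $\|(y_j)\|\lesssim\|y\|+\|\dot y\|$, and therefore $\|L_{\rm ex}^{-1}\|\lesssim\tau_T^2$.

On an optimal trajectory, $\mathcal R(\lambda)\lesssim\mathcal E=(x^0)^\top\lambda(0)$. The second bound in (4) then gives $\|P\|\lesssim\tau_T$.

### A.2 Lower bounds

Let $z\in H^1(0,T)$ be real with $z(T)=0$. Solve the shooting system with initial state $d_0$, state jumps $d_j$ at the interior nodes, and all other data zero. Integrating the derivatives of $x^\top\lambda$ and $x^\top z$ along the resulting piecewise solution gives

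$$
\mathcal E=\sum_jd_j^\top\lambda(t_j),\qquad \sum_jd_j^\top z(t_j)\le\big(\mathcal R(z)\,\mathcal E\big)^{1/2}.
$$

Choose first $d_j=z(t_j)$ for all $j$, and then only $d_0=z(0)$. We obtain

$$
\sum_j\|z(t_j)\|^2\le\|L_{\rm ex}^{-1}\|\,\mathcal R(z),\qquad \|z(0)\|^2\le\|P\|\,\mathcal R(z).
$$

Adding real and imaginary parts extends these inequalities to complex $z$. Take $z(t)=(1-t/\tau_T)_+e^{-\mathrm i\nu t}v$, where $(\nu,v)$ attains $\sigma$. Then $\mathcal R(z)\lesssim1/\tau_T$ and $\sum_j\|z(t_j)\|^2\gtrsim\tau_T$. Both lower bounds follow.

### A.3 Query bounds

Return to the original coordinates. For a small constant $b$, the state $-\int_0^be^{-At}Be_1\,dt$ has norm of order one, and the control $u=e_1$ brings it to rest at time $b$. Thus $\lambda_{\min}(P)\lesssim1$. For $\tau_T\ge C$, it follows that $\Delta=\lambda_{\max}(P)-\lambda_{\min}(P)\asymp\tau_T$.

Let $v_{\min},v_{\max}$ be corresponding unit eigenvectors. The state $\cos\vartheta\,v_{\min}+\sin\vartheta\,v_{\max}$ has cost $\frac12(\lambda_{\min}+\Delta\sin^2\vartheta)$. Prepare it by a fixed preparation of $v_{\min}$ followed by a plane rotation. These oracles satisfy $\|U_\vartheta-U_{\vartheta'}\|\le|\vartheta-\vartheta'|$.

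By the hybrid argument [16], distinguishing them takes $\Omega(1/|\vartheta-\vartheta'|)$ queries. The angles $\pi/4$ and $\pi/4+8\varepsilon/\Delta$ give costs more than $2\varepsilon$ apart. The angles $0$ and $\arcsin\sqrt{6/\Delta}$ give bounded costs that differ by $3$. This proves both query lower bounds.

For bounded matrix data and two inputs, the algorithms of [1, Appendices E.6–E.7] use $\widetilde O(K_{\rm ex}^2/\varepsilon)$ queries. Their proofs use $K_{\rm ex}$ only as a supplied upper bound on $\|L_{\rm ex}^{-1}\|$. Take $K_{\rm ex}=C\bar\tau^2$. ∎

## Appendix B. Proof of Theorem 2

**Upper bound.** Use Lemma 1 on a cell $I=[\alpha,\beta]$, and put $V_i=\max\{|\psi_{i-1}|,|\psi_i|\}$. Initially, $V_\alpha\le\varrho_{\alpha-1}+\varrho_\alpha$. By (2):

- if $i\in S$, then $|\psi_{i+1}|\le|\psi_{i-1}|+C\varrho_i$;
- if $i+1\in S$, then $|\psi_{i+1}|\le\varrho_{i+1}$;
- if $(i,i+1)$ is free, then $V_{i+1}\le CV_i+\varrho_i$.

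Only free edges can multiply $V_i$. Hence $\max_I|\psi_i|\lesssim C^{e(I)}\sum_{I^+}\varrho_i$. Cauchy–Schwarz and summation over cells give $1\lesssim\eta\max_I|I|^2C^{2e(I)}$.

**Lower bound.** Cells of length one are covered by $\tau\gtrsim1$. In any other cell, list the undamped sites as $i_1<\dots<i_K$. Consecutive sites differ by one or two, and $K\ge(|I|-1)/2$.

Let $g=1+k_0/(2k_1)$ and $\phi_1=1$. In passing from $i_j$ to $i_{j+1}$, multiply $\phi$ by $g$ across the first $\lfloor e(I)/2\rfloor$ free edges, and divide it by $g$ across the last $\lfloor e(I)/2\rfloor$. Otherwise leave it unchanged. Thus $\phi_K=1$.

Set $\psi_{i_j}=(-1)^j\phi_j$ and $\psi=0$ elsewhere. With $E=(k_0+2k_1)/m_-$, choose the masses at the sites $i=i_j$ by

$$
Em_i=k_0+2k_1+k_1\frac{|\psi_{i-1}|+|\psi_{i+1}|}{|\psi_i|}.
\tag{5}
$$

The fraction lies in $[0,2g]$, so $m_i\in[m_-,2m_-]$. Equation (5) gives $(Z\psi)_i=0$ at these sites. At each damper between them, $\psi$ vanishes and its neighboring values cancel, so $Z\psi$ vanishes there too. The denominator in (1) is therefore at most $2k_1+2$, while $\|\psi\|\ge\max\{\sqrt K,g^{\lfloor e(I)/2\rfloor}\}$.

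When $S$ consists of the multiples of three, apply this construction to the complete pairs $\{3j+1,3j+2\}$, with any $g>1$. The fraction in (5) now lies in $[g^{-1},g]$. For $g$ close to one, a suitable $E$ places all masses in $[m_-,m_+]$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Equal masses: upper bounds

Use Lemma 1, with $a_i=a$. Replacing $\psi_i$ by $(-1)^i\psi_i$ if necessary, we may assume $a\ge0$. The real part of $\langle\psi,Z\psi\rangle$ gives

$$
\|\nabla\psi\|^2\le2-a+C\eta,\qquad \|\nabla\psi\|^2=\sum_{i=0}^N|\psi_{i+1}-\psi_i|^2.
$$

For damper spacing $s$, summing differences from the preceding damper or wall gives

$$
1\le2s\|\psi_S\|^2+2s^2\|\nabla\psi\|^2.
\tag{6}
$$

This includes $S=\varnothing$ with $s=N+1$. If $2-a\le1/(4s^2)$, we obtain $\tau\lesssim s^2$.

Otherwise, $a=2\cos\vartheta$ with $\sin\vartheta\gtrsim1/s$. The fundamental solution $\sin(j\vartheta)/\sin\vartheta$ of (2) is $O(s)$. Since $|\psi_1|\le\eta$ and $\|r\|_1\lesssim\sqrt N\eta+\sqrt{|S|\eta}$,

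$$
1\le N\max_i|\psi_i|^2\lesssim Ns^2\big(N\eta^2+|S|\eta\big).
$$

This gives $\tau\lesssim N^2$ when $S=\varnothing$, and $\tau\lesssim sN^2$ when $|S|\le N/s$.

For general $S$, let $\ell=\max_I|I|$. If $a\le2$, the fundamental solution is $O(\ell)$ within a cell. Thus $\max_I|\psi_i|\lesssim\ell\sum_{I^+}\varrho_i$, which gives $1\lesssim\ell^4\eta$. If $a>2$, use (6) with $\ell+1$ in place of $s$ to obtain $1\lesssim\ell^2\eta$.

### C.2 Equal masses: lower bounds

For $S=\varnothing$, take $a=2$ and $\psi_i=\sin^2\big(\pi(i-1)/(N-1)\big)$. The endpoint values vanish, and $\|Z\psi\|\lesssim N^{-2}\|\psi\|$.

For spacing $s$, let $\vartheta=\pi/s$ and choose $\nu>0$ with $a=2\cos\vartheta$. Put $\chi_j=\sin^2\big(\pi j/(n_0-1)\big)$ for $0\le j<n_0$, and $\chi_j=0$ otherwise. Define

$$
b_j=\frac{k_1\sin\vartheta}{\mathrm i\nu\delta}(\chi_j-\chi_{j-1}),
$$

and, for $0\le j<n_0$ and $0\le i\le s$,

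$$
\psi_{js+i}=(-1)^j\Big[\chi_j\sin i\vartheta+b_j\cos i\vartheta+\frac{b_{j+1}-b_j}{s}\big(i\cos i\vartheta-\cot\vartheta\sin i\vartheta\big)\Big].
$$

The definitions agree at shared sites, and

$$
(-1)^j(\psi_{js-1},\psi_{js},\psi_{js+1})=\big(b_j\cos\vartheta-\chi_{j-1}\sin\vartheta,\ b_j,\ b_j\cos\vartheta+\chi_j\sin\vartheta\big).
$$

Hence $Z\psi$ vanishes at every damper, and $\psi_0=\psi_1=\psi_N=\psi_{N+1}=0$. At the other sites, only the term $i\cos i\vartheta$ contributes, giving

$$
|(Z\psi)_{js+i}|\le2k_1\sin\vartheta\,\frac{|b_{j+1}-b_j|}s\lesssim\frac1{s^3n_0^2}\lesssim\frac1{sN^2}.
$$

The $b_j$ are purely imaginary, so $\|\psi\|\ge\|\operatorname{Re}\psi\|\gtrsim\sqrt N$. Thus $\tau\gtrsim sN^2$.

### C.3 The best chain with $k$ dampers

For the lower bound, we may assume $N\ge k+3$. The $N$ eigenvalues of $\mathcal M^{-1}\mathcal K$ lie in $\Sigma$, so some $k+3$ of them lie in an interval of length $O((k+1)/N)$. A nonzero combination of their $\mathcal M$-orthogonal eigenvectors vanishes on $S\cup\{1,N\}$. Inserting it in (1) gives $\tau\gtrsim N/(k+1)$.

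For the upper bound, we use graded masses, in the spirit of [8]. Divide the chain into $\min\{\lfloor k/2\rfloor+1,\lfloor N/3\rfloor\}$ nearly equal intervals, and damp the two sites at each cut. The cells have length at most $\ell\lesssim N/(k+1)$. On a cell $[\alpha,\beta]$, set $m_i=m_-+c(i-\alpha)/\ell$. Choose $c$ so that $m_i\le m_+$ and $cE/k_1\le1/2$ on $\Sigma'$.

Use Lemma 1. Within a cell, $a_i$ has constant slope $d$ with $|d|\asymp1/\ell$, and varies by at most $1/2$. Extend it linearly to $\alpha-1$, and put

$$
F_i=|\psi_i|^2+|\psi_{i+1}|^2-(a_i+d/2)\operatorname{Re}(\psi_i\overline{\psi_{i+1}}).
$$

Equation (2) gives

$$
F_i-F_{i-1}=-\tfrac d2a_i|\psi_i|^2+O(\epsilon_i),\qquad \epsilon_i=|r_i|\big(|\psi_{i-1}|+|\psi_i|+|\psi_{i+1}|\big).
$$

Either $|a_i|\ge1/2$ with constant sign throughout the cell, or $|a_i|\le1$ throughout it. In the first case, sum this identity. In the second, $F_i\asymp|\psi_i|^2+|\psi_{i+1}|^2$, and the discrete Grönwall inequality applies. Both cases give

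$$
\|\psi_I\|^2\lesssim\ell\Big(|F_{\alpha-1}|+|F_\beta|+\sum_{i\in I}\epsilon_i\Big).
$$

The boundary terms sum over cells to $O(\|\varrho\|^2)$. The undamped sites contribute $O(\|Z\psi\|\|\psi\|)$ to $\sum_i\epsilon_i$. Every damped site has a damped neighbor, so (2) bounds its three values of $\psi$ by $C(\varrho_{i-1}+\varrho_i+\varrho_{i+1})$. These sites contribute $O(\|\varrho\|^2)$. Altogether, $1\lesssim\ell\eta$. ∎

## Appendix D. Proof of Theorem 4(a)

Throughout, $\zeta>0$ is arbitrarily small. We discard the event of probability $o(1)$ on which the chain is not regular.

### D.1 Upper bound

Fix $0<q<1/\theta$. Since $\Lambda(q)<\log(1/p)$,

$$
p^\ell\,\mathbb E\|X_E(m_\ell)\cdots X_E(m_1)\|^q\le C\qquad(\ell\ge0,\ E\in\Sigma).
\tag{7}
$$

We show that $\tau<N^{1/q+3\zeta}$ with high probability.

**Few runs resonate together.** A *run* is a maximal interval of undamped sites. Call it *resonant at $E$* if the restriction of $\mathcal K-E\mathcal M$ to it has an eigenvalue of modulus at most $CN^{-\zeta}$.

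We use Wegner's estimate [17]: a fixed symmetric $\ell\times\ell$ matrix plus independent diagonal entries with bounded densities has an eigenvalue in $[-\xi,\xi]$ with probability $O(\ell\xi)$. Given $S$, distinct runs are independent. Fix an integer $K>1+1/\zeta$, and cover $\Sigma$ by a net of spacing $N^{-\zeta}$. The probability that $K$ runs in one cell resonate at a common $E\in\Sigma$ is at most

$$
CN^{1+\zeta}\big(CN^{-\zeta}\log^2N\big)^K=o(1).
$$

Discard this event too.

**A deep trap forces growth on both sides.** Suppose $\tau\ge N^{1/q+3\zeta}$, and use Lemma 1. The quotient $\langle\psi,\mathcal K\psi\rangle/\langle\psi,\mathcal M\psi\rangle$ lies in $\Sigma$ and within $O(\eta)$ of $E$. Absorbing this difference into $r$, we may assume $E\in\Sigma$.

Some cell has $\psi_I\ne0$ and $\|\varrho_{I^+}\|^2\lesssim\eta\|\psi_I\|^2$. Rescale so that $\max_I|\psi_i|=|\psi_o|=1$. Then

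$$
\|\varrho_{I^+}\|\le t:=C(\eta\log N)^{1/2}.
$$

Call an edge *small* if both its values have modulus at most $tN^\zeta$, which is less than one for large $N$. The two edges bounding $I$ are small. Let $(\alpha-1,\alpha)$ and $(\beta,\beta+1)$ be the small edges nearest to $o$ on its two sides.

If $i<i'$ are consecutive dampers in $(\alpha,\beta)$, then $|\psi_i|,|\psi_{i'}|\le t$ but $|\psi_{i+1}|>tN^\zeta$. The restriction of $\psi$ to the run between them has norm at least $tN^\zeta$ and residual $O(t)$. That run is therefore resonant at $E$. It follows that $(\alpha,\beta)$ contains at most $K$ dampers.

Write $X_i=X_E(m_i)$. By (2),

$$
\begin{bmatrix}\psi_o\\\psi_{o-1}\end{bmatrix}=X_{o-1}\cdots X_\alpha\begin{bmatrix}\psi_\alpha\\\psi_{\alpha-1}\end{bmatrix}+\sum_{i=\alpha}^{o-1}X_{o-1}\cdots X_{i+1}\begin{bmatrix}r_i\\0\end{bmatrix}.
$$

Thus some product $X^-=X_{o-1}\cdots X_{o-\ell}$ over sites in $(\alpha,o)$ has norm at least $c/(tN^\zeta\log N)$. By reflection, so does some product $X^+=X_{o+1}\cdots X_{o+\ell'}$ over sites in $(o,\beta)$. For large $N$,

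$$
\|X^-\|\|X^+\|\ge2N^{1/q+\zeta/2}.
\tag{8}
$$

**Union bound.** The left side of (8) is the norm of $X^-\otimes X^+$, a matrix polynomial in $E$ of degree $O(\log N)$. By Markov's inequality for polynomial derivatives, half its maximum on $\Sigma$ is reached on a fixed net of $O(\log^2N)$ points.

Fix $o,\ell,\ell'$ and a point of this net. The two intervals contain at most $K$ dampers with probability $O(p^{\ell+\ell'}\log^KN)$. The two products are independent of each other and of $S$. By (7), the probability of this damper event together with $\|X^-\|\|X^+\|\ge N^{1/q+\zeta/2}$ is $O(N^{-1-q\zeta/2}\log^KN)$. There are only $O(N\log^4N)$ choices, so the total is $o(1)$. Letting $q\uparrow1/\theta$ and $\zeta\downarrow0$ proves the upper bound.

### D.2 Lower bound

Fix $q>1/\theta$, so that $c_1=\Lambda(q)-\log(1/p)>0$. A *word* is a finite sequence of masses. Its transfer matrix is the corresponding product of the $X_E(m)$.

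**Words that amplify in a common cone.** Since $\Lambda$ is an infimum over lengths, for every $\ell$ there is $E_\ell\in\Sigma$ at which the transfer matrix $X$ of a random word of length $\ell$ satisfies $p^\ell\mathbb E\|X\|^q\ge e^{c_1\ell}$. As $1\le\|X\|\le C^\ell$, a dyadic decomposition gives $y\ge1$ with

$$
p^\ell\,\Pr(\|X\|\ge y)\ge\frac{e^{c_1\ell}}{C\ell}\,y^{-q}.
\tag{9}
$$

In particular, $y\to\infty$ as $\ell\to\infty$. Because $\det X=1$, the matrix $X/\|X\|$ is within $y^{-2}$ of a rank-one matrix on this event. Fix a small $\xi>0$. For large $\ell$, at the loss of a factor depending only on $\xi$, we may restrict the event so that $X/\|X\|$ is within $\xi$ of one rank-one matrix $Y_0$ of norm one.

The four matrices

$$
I,\qquad X_E(m_-),\qquad X_E(m_+),\qquad X_E(m_+)X_E(m_-)
$$

span all $2\times2$ matrices for every $E\in\Sigma$. Indeed, the first three span the diagonal and skew-symmetric matrices, and the off-diagonal entries of the fourth have nonzero sum. By compactness, one of them, say $W$ at $E=E_\ell$, satisfies $|\operatorname{tr}(WY_0)|\ge c_0$, with $c_0$ independent of $\ell$ and $\xi$. Append the corresponding word, allowing each of its at most two masses to vary by $\xi$. This loses another constant factor in probability.

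We obtain a set $\mathcal W$ of words of a common length $\ell_*\le\ell+2$. For $E$ in a sufficiently small neighborhood $U$ of $E_\ell$, their transfer matrices have the form

$$
y'(uz^\top+\Delta),\qquad y'\ge y,\quad \|\Delta\|\le C\xi,
$$

where $WY_0=uz^\top$, $\|z\|=1$, $\|u\|\le C_1$ and $|z^\top u|\ge c_0$. Consider the double cone

$$
\mathcal C=\{v\in\mathbb R^2:\ |z^\top v|\ge c_0\|v\|/(4C_1)\}.
$$

For $\xi$ small, independently of $\ell$, every $v\in\mathcal C$ satisfies

$$
|z^\top(uz^\top+\Delta)v|\ge\tfrac{c_0}2|z^\top v|,\qquad \|(uz^\top+\Delta)v\|\le2C_1|z^\top v|.
$$

Thus each word in $\mathcal W$ preserves $\mathcal C$ and multiplies $|z^\top v|$ by at least $g=c_0y/2$. The exponential in (9) absorbs all constant losses. We can therefore fix $\ell$ so large that

$$
g\ge2,\qquad p^{\ell_*}\Pr(\mathcal W)\ge g^{-q}.
\tag{10}
$$

**A matching segment.** Shrink $U$ to a nondegenerate compact interval in the interior of $\Sigma$ on which $|a_E(m)|<2$ for some fixed $m\in[m_-,m_+]$. On $U$, the matrix $X_E(m)$ is continuously conjugate to a rotation whose angle is strictly monotone in $E$.

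Suppose that $v(E)$ is continuous and stays in a fixed open half-plane. As $E$ crosses $U$, the argument of $X_E(m)^Lv(E)$ then changes by at least $cL-C$ in modulus, uniformly in $v$. Fix $L$ so that this exceeds $4\pi$. The change still exceeds $3\pi$ if the $L$ masses vary within a sufficiently small fixed neighborhood of $m$.

**The trap.** Consider the following consecutive pattern:

1. two damped sites;
2. $k$ undamped words from $\mathcal W$;
3. $L$ undamped masses in that neighborhood of $m$;
4. $k$ undamped reversed words from $\mathcal W$;
5. two damped sites.

By (10), its probability is at least $cg^{-2kq}$. Choose $k$ with $g^{2k}\asymp N^{(1-\zeta)/q}$. The middle third of the chain contains $\Omega(N/\log N)$ disjoint windows of the required length. Each shows the pattern with probability $\Omega(N^{-1+\zeta})$, so one does with high probability.

Start the homogeneous recurrence with the vector $z$ at each end of the undamped stretch, and propagate inward. Both solutions grow by a factor at least $g^k$ before reaching the central segment. Their arriving vectors are continuous in $E$ and lie in $\mathcal C\setminus\{0\}$, so each stays in a half-plane. By the choice of $L$, their relative angle after the left solution crosses the center varies by more than $2\pi$. At some $E\in U$, the two solutions are therefore proportional.

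Rescale and join them, retain their values at the inner damper on each side, and extend by zero. After normalization, this gives a real unit vector $\psi$. With $\nu=\sqrt E$, the vector $Z(\nu)^*\psi$ is supported on the four dampers and has norm $O(g^{-k})$.

Finally, put $\varphi=Z^{-1}\psi$, which exists by Lemma 2. Imaginary parts give $\|\varphi_S\|^2\lesssim\|\varphi\|$, and hence

$$
1=\langle Z^*\psi,\varphi\rangle\lesssim g^{-k}\|\varphi_S\|\lesssim g^{-k}\|\varphi\|^{1/2}.
$$

Since $\psi$ is supported in the middle third, Lemma 2 also gives $|\varphi_1|+|\varphi_N|\le1$ for large $N$. Inserting $\varphi$ in (1) yields

$$
\tau\ge\tfrac12\|\varphi\|\gtrsim g^{2k}\asymp N^{(1-\zeta)/q}.
$$

Letting $q\downarrow1/\theta$ and $\zeta\downarrow0$ completes the proof. ∎
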